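# Averaged bias-corrected distance correlation characterizes independence only for scalar variables and windows of four

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional distance correlation screening ranks predictors by an average of local correlations. We ask whether such an average still measures conditional dependence when each window holds a fixed number $k\ge4$ of observations. This depends on the sign of the expected bias-corrected distance correlation of a sample of size $k$, which is zero under independence. We show that it is positive under every dependent law if and only if $k=4$ and both variables are scalar. The exceptional case is the Bergsma–Dassios sign covariance. For every $k\ge5$ we construct a bivariate density with bounded support under which the expectation is negative, so that screening can rank the only active predictor last. Replacing the distance standard deviations by ordinary ones restores positivity for all $k\ge4$, in all dimensions and without moment conditions. Sure screening then follows under a minimum signal condition and a bounded variation condition on the conditional laws.

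**Keywords** Conditional distance correlation · Bias correction · Sign covariance · Sure screening property

## 1 Introduction

Feature screening reduces a very large set of predictors by ranking them one at a time (Fan and Lv 2008). Li et al. (2012) obtained a model-free ranking from the distance correlation of Székely et al. (2007). When a variable $W$ is already known to affect the response $Y$, Liu and Wang (2018) rank $X_j$ by
$$\rho^*_{j0}=E\{\rho^2(X_j,Y\mid W)\},$$
the mean of the conditional distance correlation of Wang et al. (2015). Their estimator forms a correlation in a window around each $W_i$ and then averages. In their Remark 1 they argue that the averaging makes the bandwidth rather unimportant.

It is natural to ask how far this goes. Can the windows stay bounded, so that the averaging does all the work? Small neighbourhoods suffice for other statistics (Azadkia and Chatterjee 2021; Neykov et al. 2021), and averaging an unbiased statistic over blocks preserves its target (Zaremba et al. 2013). Here, however, the ratio is formed before the average is taken. With windows of size $k$, the target becomes the *expected sample correlation at sample size $k$*.

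The plug-in correlation fails for a simple reason (Example 1). The serious candidate is the bias-corrected correlation of Székely and Rizzo (2014). Its mean $m_k$ is exactly zero under independence, and its numerator is unbiased for a quantity that is positive under dependence. Is $m_k$ positive under dependence? We have not found this question in the literature.

The closest work concerns the sign covariance $\tau^*$ of Bergsma and Dassios (2014), who described it as a sign version of distance covariance. Following results of Yanagimoto (1970), Bergsma and Dassios (2014) and Drton et al. (2020), it was recently proved that $\tau^*>0$ for every dependent law on $\mathbb R^2$ (Grünewald and Huang 2026; Bergsma and Dassios 2026). For scalar variables $m_4=3\tau^*/2$, so their theorem answers the question at $k=4$. Under finite first moments, the theorem of Székely et al. (2007) answers it in the limit $k\to\infty$.

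Our main result is that positivity fails at every sample size in between. It also fails at $k=4$ once either variable is a vector, which completes the classification. For $k\ge5$ the failure extends to a general class of statistics built from the normalized distance arrays. A change of denominator removes it.

Section 2 states the results and their consequences for screening. Section 3 gives the counterexamples. Conditions and proofs are collected in the Appendix.

## 2 Screening with windows of fixed size

### 2.1 The methodology

Fix $k\ge4$. Consider arrays $a=(a_{il})$ indexed by the unordered pairs in $\{1,\dots,k\}$, with $\langle a,b\rangle=\sum_{i<l}a_{il}b_{il}$. Write $a_{i\cdot}=\sum_{l\ne i}a_{il}$ and $a_{\cdot\cdot}=\sum_i a_{i\cdot}$. The U-centering
$$(\Pi a)_{il}=a_{il}-\frac{a_{i\cdot}+a_{l\cdot}}{k-2}+\frac{a_{\cdot\cdot}}{(k-1)(k-2)}\tag{1}$$
is the orthogonal projection onto the arrays with zero row sums.

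For Euclidean points $\mathbf x=(x_1,\dots,x_k)$, put
$$A(\mathbf x)=-\Pi(\|x_i-x_l\|),\qquad \hat A(\mathbf x)=A(\mathbf x)/\|A(\mathbf x)\|.$$
Throughout, $0/0=0$. The bias-corrected distance correlation and its mean are
$$R_k=\langle\hat A(\mathbf X),\hat A(\mathbf Y)\rangle,\qquad m_k(P)=E\,R_k,$$
where $(\mathbf X,\mathbf Y)$ is an i.i.d. sample of size $k$ from $P$. We also consider
$$\tilde R_k=\frac{2\langle A(\mathbf X),A(\mathbf Y)\rangle}{k(k-3)\,\mathrm{sd}(\mathbf X)\,\mathrm{sd}(\mathbf Y)},\qquad \mathrm{sd}^2(\mathbf x)=\frac1{k-1}\sum_i\|x_i-\bar x\|^2,$$
with mean $\tilde m_k(P)$. Since $\|A(\mathbf x)\|^2\le k(k-1)\,\mathrm{sd}^2(\mathbf x)$, we have $|\tilde R_k|\le6$. Both means therefore exist for every law.

For screening, we observe $n$ i.i.d. copies of $(X_1,\dots,X_p,Y,W)$, with all components scalar. Sort the observations by $W$, breaking ties by index. Let $\hat\rho_j$ be the average of $R_k$, computed between $X_j$ and $Y$, over the $n-k+1$ windows of $k$ consecutive observations. If $P_{j,w}$ is the law of $(X_j,Y)$ given $W=w$, the corresponding utility is
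$$\rho_j=E\{m_k(P_{j,W})\}.$$
We use the same notation with $\tilde R_k$ and $\tilde m_k$ in place of $R_k$ and $m_k$.

### 2.2 Characterization of independence

**Theorem 1** *For every $k\ge4$, independence implies $m_k=0$. Moreover:*

1. *On $\mathbb R\times\mathbb R$, $m_4=3\tau^*/2$, so $m_4>0$ for every dependent law.*
2. *For every $K\ge5$, there is a law on $\mathbb R\times\mathbb R$ with a density and bounded support such that $m_k<0$ for all $5\le k\le K$.*
3. *There is a finitely supported law on $\mathbb R^2\times\mathbb R$ with $m_4<0$.*

*Unless $k=4$ and $d_1=d_2=1$, there are dependent laws on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $m_k<0$ and dependent laws with $m_k=0$.*

The positivity in part 1 is the known theorem on $\tau^*$ cited above. Part 2 is the main new assertion. The next theorem shows that it does not depend on how the two normalized arrays are compared.

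**Theorem 2** *Let $k\ge5$. Let $\Phi$ be a continuous real function of two unit arrays in the range of $\Pi$, invariant under simultaneous relabelling, with $\Phi(a,a)=1$. Suppose that $\Phi(\hat A(\mathbf X),\hat A(\mathbf Y))$ has mean zero whenever $X$ and $Y$ are independent scalar variables with densities. Then its mean is negative for some law on $\mathbb R\times\mathbb R$ with a density and bounded support.*

Changing the normalization, on the other hand, solves the problem.

**Theorem 3** *For every $k\ge4$ and every law on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, we have $\tilde m_k\ge0$, with equality if and only if $X$ and $Y$ are independent.*

Distance covariance has been standardized by ordinary variances before, for example by Oh et al. (2026). The point of Theorem 3 is the exact sign of the mean when the numerator and denominator come from the same small sample.

### 2.3 Sure screening property

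**Theorem 4** *Fix $k\ge4$ and use either $R_k$ or $\tilde R_k$. Under condition (A1) of the Appendix, there are $c_1,c_2>0$, depending only on $k$ and the constant in (A1), such that for $n\ge2k$ and $t>0$,*
$$P\Big(\max_{1\le j\le p}|\hat\rho_j-\rho_j|>t+c_1/n\Big)\le4p\exp(-c_2nt^2).$$

Let $\mathcal M_*$ index the predictors on which the law of $Y$ given $(X_1,\dots,X_p,W)$ depends. With $c$ and $\kappa$ as in (A2), let $\hat{\mathcal M}=\{j:\hat\rho_j>cn^{-\kappa}\}$.

**Corollary 1**

1. *Use $R_4$, or $\tilde R_k$ with any fixed $k\ge4$. Then $\rho_j\ge0$, with equality exactly when $X_j$ and $Y$ are independent given $W$. If (A1) and (A2) hold and $\log p=o(n^{1-2\kappa})$, then with probability tending to one, $\hat{\mathcal M}$ contains $\mathcal M_*$ and no index with $\rho_j=0$.*
2. *Use $R_k$ with any fixed $k\ge5$. There is a model satisfying (A1), with uniformly bounded variables, $\mathcal M_*=\{1\}$ and $\rho^*_{10}$ a positive constant, in which $X_1$ is ranked last with probability tending to one whenever $\log p=o(n)$.*

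*Remark 1* These results concern fixed $k$ and do not conflict with consistency for growing windows. The utility $\rho_j$ differs from $\rho^*_{j0}$, so (A2) is not the signal condition of Liu and Wang (2018). The negative means constructed below are very small, and we make no claim about their practical size.

## 3 Examples

*Example 1* With equal weights in a window, the local statistic of Liu and Wang (2018) is the plug-in squared distance correlation. For binary data this is the squared Pearson correlation. Let $P(X=1)=P(Y=1)=\delta$ and $P(X=Y=1)=b\delta^2$. Up to probability $O(\delta^3)$, the only contributing samples have a single one in each coordinate. The statistic equals $1$ if these ones coincide and $(k-1)^{-2}$ otherwise. Its mean is therefore
$$k\{b+(k-1)^{-1}\}\delta^2+O(\delta^3).$$
For small $\delta$, the dependent pair with $b=0$ ranks below the independent pair with the same marginals.

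*Example 2* Let $a_1=(0,1)$, $a_2=(0,2)$ and $a_3=(0,4)$, and write $[a]$ for a unit point mass. Let $G_0$ be uniform on $\{(-2,0),(2,0)\}$, and put
$$G=(1-2\delta)G_0+2\delta[a_2],\qquad \xi=[a_1]-2[a_2]+[a_3].$$
Take $Y$ uniform on $\{0,1\}$ and let $X$ have conditional law $G+Y\delta\xi$. We show in the Appendix that
$$m_4=-\tfrac34\delta^2+O(\delta^3).$$
Bergsma and Dassios (2014) gave a related negative example, in $\mathbb R^8$, for the metric extension of $\tau^*$.

*Example 3* This is the scalar counterexample. Fix an integer $L\ge3$. For integers $|i|\le L$, let $\lambda_i$ be the uniform law on $(i-\frac12,i+\frac12)$, and put $\nu=\sum_{|i|\le L}2^{|i|}\lambda_i$. Define two signed measures with zero marginals:
$$\sigma=\sum_{i=1}^{L-1}(\lambda_i-\lambda_{-i})\otimes(\lambda_{L-i}-\lambda_{i-L}),$$
$$\begin{aligned}\eta&=\sum_{i=1}^{L}(\lambda_i-\lambda_{i-1})\otimes(\lambda_{L+1-i}-\lambda_0)\\&=\lambda_0\otimes\lambda_0+\sum_{i=1}^L\lambda_i\otimes\lambda_{L+1-i}-\sum_{i=0}^L\lambda_i\otimes\lambda_{L-i}.\end{aligned}$$

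We say that the point $\pm\{2+s/(L+1)\}$ has *sign* $\pm$ and *level* $s$. Superscripts denote the images of measures under these two maps. For example, $\sigma^{+-}$ is carried by $(1,3)\times(-3,-1)$.

Let $F_0$ be uniform on $(-4,-3)\cup(-1,0)$. For small $\varepsilon>0$, set
$$F=\{1-2\varepsilon\nu(\mathbb R)\}F_0+\varepsilon(\nu^++\nu^-),$$
$$P_\varepsilon=F\otimes F+2^L\varepsilon^2\mu,\qquad \mu=\sigma^{+-}-\sigma^{-+}+\eta^{++}.\tag{2}$$
The three components of $\mu$ lie in different quadrants. Each negative term is an image of $-\lambda_i\otimes\lambda_j$ with $|i|+|j|=L$, and this image has coefficient $2^L\varepsilon^2$ in $F\otimes F$. Thus $P_\varepsilon$ is a probability law with both marginals equal to $F$.

The example is
$$(X,Y)=(U^\beta,V^\beta),\qquad (U,V)\sim P_\varepsilon,$$
where first $L$ is taken large, then $\varepsilon$ small, and then the odd integer $\beta$ large.

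In the expansion of the limiting mean, the term quadratic in $\mu$ is $O(L8^L\varepsilon^6)$, while the cubic term is negative and of order $L^28^L\varepsilon^6$. The extra factor $L$ comes from using many rectangles of equal area and different shapes, a device familiar from discrepancy theory (Roth 1954). The coefficient of $L^2$ contains the factor $k-4$.

## Appendix

The following conditions are used only in Section 2.3.

**(A1)** There is $B<\infty$ such that $\sum_i d_{TV}(P_{j,w_i},P_{j,w_{i+1}})\le B$ for every $j$ and every finite increasing sequence $(w_i)$ in the support of $W$.

**(A2)** $\min_{j\in\mathcal M_*}\rho_j\ge2cn^{-\kappa}$ for some $c>0$ and $0\le\kappa<1/2$.

We also record three facts about U-centering. Let $e_{il}$ be the projection of the indicator array of $\{i,l\}$, scaled to unit length.

First, $\Pi$ annihilates every array of the form $(r_i+r_l)$. From this and (1),
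$$\sum_{l\ne i}e_{il}=0,\qquad \langle e_T,e_{T'}\rangle=\gamma_{|T\cap T'|},\tag{3}$$
where $\gamma_2=1$, $\gamma_1=-1/(k-2)$ and $\gamma_0=2/\{(k-2)(k-3)\}$.

Second, the row-sum equations give the following.

**(I)** An array in the range of $\Pi$ that is invariant under all relabellings fixing one index is zero. An array in the range of $\Pi$ that is invariant under relabellings of $3,\dots,k$ is a multiple of $e_{12}$.

Third, for real data let $S_r$ index the $r$ smallest values. A distance is the sum of the gaps separating its endpoints, and the indicator that $S$ separates $i$ from $l$ is $1_S(i)+1_S(l)-2\cdot1_S(i)1_S(l)$. Hence, for a constant $C_k>0$,
$$A(\mathbf x)=C_k\sum_{r=2}^{k-2}(x_{(r+1)}-x_{(r)})\sum_{\{i,l\}\subset S_r}e_{il}.\tag{4}$$
Any $S_r$ in (4) may be replaced by its complement.

### Proof of Theorem 1

By (I), $E\hat A(\mathbf X)=0$, so $m_k=0$ under independence. We prove part 2 in five steps and then treat the other assertions. Below, $C$ depends only on $k$.

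**Step 1. Reduction to a rule that selects one pair.** Let $u_1,\dots,u_k$ have distinct nonzero absolute values. Scan them in decreasing order of absolute value, and stop as soon as two have the same sign. Let $T(\mathbf u)$ be the indices of these two points, and let $\theta$ be the absolute value at which the scan stops.

Suppose that their sign is positive. Then $u_{(k-1)}=\theta$, and $|u_{(r)}|<\theta$ for $2\le r\le k-2$. For the points $(u_i/\theta)^\beta$, as $\beta\to\infty$ through odd integers, the gap with $r=k-2$ in (4) tends to one and the other gaps in (4) tend to zero. The negative case is symmetric. Therefore
$$\hat A(u_1^\beta,\dots,u_k^\beta)\longrightarrow e_{T(\mathbf u)}.\tag{5}$$
By dominated convergence, $m_k$ in Example 3 tends to
$$M=E\langle e_{T(\mathbf U)},e_{T(\mathbf V)}\rangle.$$

Let $\alpha_r(u_1,\dots,u_r)$ be the mean of $e_{T(\mathbf u)}$ when the remaining coordinates are drawn independently from $F$. Expanding the $k$-fold product of (2) gives
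$$M=\sum_{r=0}^k\binom kr(2^L\varepsilon^2)^rM_r,\qquad M_r=\int\langle\alpha_r(\mathbf u),\alpha_r(\mathbf v)\rangle\,d\mu^{\otimes r}.\tag{6}$$
By (I), $M_0=M_1=0$.

We split each copy of $\mu$ into its three components. This fixes all signs and leaves integrals over the levels $s_i$ of $u_i$ and $t_i$ of $v_i$. For functions of $s_1,\dots,s_r$, write $f\equiv g$ if $f-g$ is a sum of bounded functions, each omitting at least one variable. Because $\sigma$ and $\eta$ have zero marginals, either factor in $M_r$ may be replaced by an equivalent one.

**Step 2. Estimates for $\sigma$ and $\eta$.** For a signed measure $\zeta$, let $H_\zeta(s,t)=\zeta\{(s,\infty)\times(t,\infty)\}$. Put $\bar\lambda_i(s)=\lambda_i\{(s,\infty)\}$ and $\phi_i=\bar\lambda_i-\bar\lambda_{-i}$. Then
$$H_\sigma(s,t)=\sum_{i=1}^{L-1}\phi_i(s)\phi_{L-i}(t),$$
$$H_\eta(s,t)=\sum_{i=1}^L(\bar\lambda_i-\bar\lambda_{i-1})(s)\,(\bar\lambda_{L+1-i}-\bar\lambda_0)(t).$$
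Call the unit square centred at $(i,j)$ the cell $(i,j)$. On this cell:

- $0\le H_\sigma\le(L+1-|i|-|j|)_+$ and $0\le H_\eta\le1$.
- $H_\eta=0$ unless $i,j\ge0$ and $i+j\le L+1$.
- $H_\eta=1$ if $i,j\ge1$ and $i+j\le L-1$.

For each $r\le L+1$, at most $4(L+1)$ cells have $|i|+|j|=r$, and each has $\nu\otimes\nu$ measure at most $2^r$. Summing over $r$ gives
$$\int(H_\sigma^2+H_\eta^2)\,d(\nu\otimes\nu)\le CL2^L.\tag{7}$$
The total variations of $\sigma$ and $\eta$ are at most $4L$, and $H_\sigma\le1$ on the support of $\sigma$. Hence
$$\Big|\int H_\sigma^2\,d\sigma\Big|+\Big|\int H_\eta^2\,d\eta\Big|+\Big|\int H_\eta^2\,d\sigma\Big|\le12L.\tag{8}$$

One integral is of larger order. Define
$$J=\int1\{\min(s_1,s_3)>s_2\}\,1\{\min(t_2,t_3)>t_1\}\,d\sigma(s_1,t_1)\,d\sigma(s_2,t_2)\,d\eta(s_3,t_3).$$
Integrate out $s_1$, $t_2$ and $(s_3,t_3)$. Since $H_\eta$ vanishes on cells with a negative index,
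$$J=\sum_{i,j=1}^{L-1}\iint\phi_i(s)\phi_{L-j}(t)H_\eta(s,t)\,\lambda_j(ds)\,\lambda_{L-i}(dt).$$
Every term is nonnegative, and the integrand equals one when $j<i$. Thus
$$J\ge\binom{L-1}2.\tag{9}$$

**Step 3. The quadratic term.** By (I) and (3), $\alpha_2=g(u_1,u_2)e_{12}$, where $g$ is the mean of
$$\gamma_1+(1-\gamma_1)1\{T=\{1,2\}\}+(\gamma_0-\gamma_1)1\{T\cap\{1,2\}=\emptyset\}.$$

Fix $u_3,\dots,u_k$ and the signs of $u_1,u_2$. Since $k-2\ge3$, the scan of $u_3,\dots,u_k$ alone stops, say at $\theta$. The full scan avoids $\{1,2\}$ exactly when it completes no pair above $\theta$. This event depends only on which of $|u_1|,|u_2|$ exceed $\theta$. Its indicator is therefore equivalent to
$$b\,1\{|u_1|>\theta\}1\{|u_2|>\theta\},\qquad |b|\le2.$$

Next, $T=\{1,2\}$ exactly when $u_1,u_2$ have the same sign and both absolute values exceed $\theta'$. Here $\theta'$ is the maximum of $\theta$ and the absolute values of the other points of that sign.

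Both thresholds belong to $\{|u_3|,\dots,|u_k|\}$. Thresholds outside $(1,3)$ contribute constants. Inside $(1,3)$, the level of each $|u_l|$ is distributed according to the subprobability measure $2\varepsilon\nu$. Averaging gives
$$g\equiv\int1\{s_1>s\}1\{s_2>s\}\,\psi(ds),\qquad|\psi|\le C\varepsilon\nu,$$
for a signed measure $\psi$ depending on the two signs.

Each of the nine terms in $M_2$ thus has the form $\pm\int H_\zeta H_{\zeta'}\,d(\psi\otimes\psi')$, with $\zeta,\zeta'\in\{\sigma,\eta\}$. By (7),
$$|M_2|\le C\varepsilon^2L2^L.\tag{10}$$

**Step 4. The cubic term.** Fix $L$ and let $\varepsilon\to0$. Then $\alpha_3$ converges uniformly to the function $\alpha$ obtained by drawing the other $q=k-3$ points from $F_0$.

Call a point of $(-4,-3)$ *outer*. If there are two or more outer points, $T$ consists of two of them, and the contribution to $\alpha$ is constant. The probabilities of no outer point and of exactly one are $\pi_0=2^{-q}$ and $\pi_1=q2^{-q}$. In both cases the scan stops before reaching $(-1,0)$, because two of $u_1,u_2,u_3$ share a sign.

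For $\{a,b,c\}=\{1,2,3\}$, put $f_c=e_{ab}$ and $\Sigma=f_1+f_2+f_3$. Let $I_c$ indicate that $s_c$ is the lowest of the three levels. When $T$ consists of $c$ and the single outer point, its mean contribution is, by (3),
$$\bar e_c=\frac1q\sum_{l>3}e_{cl}=\frac{f_c-\Sigma}{q}.$$
There are four sign patterns.

*(a) Three positive points.* The scan selects the two highest, so $\alpha\equiv(\pi_0+\pi_1)\sum_cI_cf_c$.

*(b) Three negative points.* The scan selects the two highest if there is no outer point. Otherwise it pairs the highest with the outer point. We have
$$1\{s_c\text{ is highest}\}=(1-1\{s_a>s_c\})(1-1\{s_b>s_c\})\equiv I_c,$$
and $\sum_cI_c=1\equiv0$. Hence $\alpha\equiv(\pi_0+\pi_1/q)\sum_cI_cf_c$.

*(c) Exactly one positive point.* It is the only positive point of the sample, so its level does not affect $T$. Hence $\alpha\equiv0$.

*(d) Exactly one negative point, with index $c$.* Without an outer point, $T=\{a,b\}$. With one, $T=\{a,b\}$ if $I_c=1$, and otherwise $c$ is paired with the outer point. Hence
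$$\alpha\equiv\pi_1I_cz_c,\qquad z_c=f_c-\bar e_c=\frac{(q-1)f_c+\Sigma}{q}.$$

From (3), $\langle f_1,f_2\rangle=-1/(q+1)$ and $\langle f_c,\Sigma\rangle=(q-1)/(q+1)$. Therefore
$$\langle z_1,z_2\rangle=\frac{(q-1)(q+2)}{q^2(q+1)}=\frac{(k-4)(k-1)}{(k-3)^2(k-2)}>0.\tag{11}$$

Now consider the 27 ordered triples of components of $\mu$. Let $I'_c$ be the analogue of $I_c$ for the levels $t_i$.

- Twelve triples contain exactly two copies of $\sigma^{+-}$ or exactly two of $-\sigma^{-+}$. One coordinate then has pattern (c), so these terms vanish.

- Three triples repeat a single component. By (a) and (b), their integrands may be replaced by bounded multiples of $\gamma_1+(1-\gamma_1)\sum_cI_cI'_c$. They give bounded multiples of $\int H_\sigma^2\,d\sigma$ or $\int H_\eta^2\,d\eta$.

- Six triples contain exactly two copies of $\eta^{++}$. Put the other component first. One coordinate has pattern (a), and the other has pattern (d) with $c=1$. Since $\langle f_2,z_1\rangle=\langle f_3,z_1\rangle$,
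$$\Big\langle\sum_cI_cf_c,z_1\Big\rangle\equiv\langle f_1-f_2,z_1\rangle I_1.$$
The integrand reduces to a bounded multiple of $I_1I'_1$, whose integral is $\pm\int H_\eta^2\,d\sigma$.

- Six triples contain all three components, and they contribute equally. In the order $\sigma^{+-},-\sigma^{-+},\eta^{++}$, the signs are $(+,-,+)$ for $\mathbf u$ and $(-,+,+)$ for $\mathbf v$. By (d), the contribution is $-\pi_1^2\langle z_1,z_2\rangle J$.

Using (8) and (9), we obtain
$$\lim_{\varepsilon\to0}M_3\le CL-6\pi_1^2\langle z_1,z_2\rangle\binom{L-1}2.\tag{12}$$

**Step 5. Choice of the parameters.** For fixed $L$, the terms with $r\ge4$ in (6) are $O(\varepsilon^8)$. Combining (6), (10) and (12),
$$\limsup_{\varepsilon\to0}\frac{M}{8^L\varepsilon^6}\le CL-6\binom k3\pi_1^2\langle z_1,z_2\rangle\binom{L-1}2.$$
By (11), we can choose $L$ so that the right side is negative for all $5\le k\le K$. Next choose $\varepsilon$ so that $M<0$ for these $k$. Finally, by (5), choose $\beta$ so that $m_k<0$ for these $k$. The law of $(U^\beta,V^\beta)$ has a density and bounded support. This proves part 2.

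**Part 1.** For $k=4$, complementary pairs have the same vector $e_T$. By (4), $\hat A(\mathbf x)$ is the vector of the two smallest points if $x_{(2)}<x_{(3)}$, and is zero otherwise.

Let $E_1,E_2,E_3$ be the events that the $X$ values split strictly as $12|34$, $13|24$ and $14|23$, in either order. Define $E'_i$ likewise for $Y$. Put $p_1=P(E_1\cap E'_1)$ and $p_2=P(E_1\cap E'_2)$. Since $\gamma_1=-1/2$, exchangeability gives $m_4=3(p_1-p_2)$.

By definition, $\tau^*=E\{h(\mathbf X)h(\mathbf Y)\}$, where
$$h(\mathbf x)=\operatorname{sign}(|x_1-x_2|+|x_3-x_4|-|x_1-x_3|-|x_2-x_4|).$$
As $h(\mathbf X)=1_{E_2}-1_{E_1}$, we get $\tau^*=2(p_1-p_2)$. For every law on $\mathbb R^2$, $\tau^*\ge0$ with equality only under independence (Grünewald and Huang 2026, Corollary 3; Bergsma and Dassios 2026, Theorem 1). Part 1 follows.

**Part 3.** In Example 2, only samples with exactly two responses equal to one contribute. These have probability $3/8$. The terms of degree zero and one in $\xi$ vanish by (I), so
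$$m_4=\tfrac38\delta^2\int\langle\hat A(\mathbf x),e_{12}\rangle\,\xi(dx_1)\,\xi(dx_2)\,G_0(dx_3)\,G_0(dx_4)+O(\delta^3).$$
For $i=1,2$, let $r_i\in\{\sqrt5,\sqrt8,\sqrt{20}\}$ be the common distance of $x_i$ from $(\pm2,0)$, and put $r_3=r_4=0$. Subtracting the array $(r_i+r_l)$ from the distances leaves only the entries $12$ and $34$. Since $e_{12}=e_{34}$, the integrand is
$$\operatorname{sign}(r_1+r_2-\|x_1-x_2\|-\|x_3-x_4\|).$$
If $x_3=x_4$, this equals one. If $x_3\ne x_4$, use
$$2\sqrt5>4,\quad \sqrt5+\sqrt8>5,\quad \sqrt8+\sqrt{20}>6,\quad \sqrt5+\sqrt{20}<7.$$
The integrand is then $-1$ when $\{x_1,x_2\}=\{a_1,a_3\}$ and $1$ otherwise. Its $\xi\otimes\xi$ integral is $0$ in the first case and $-4$ in the second. Hence $m_4=-\frac34\delta^2+O(\delta^3)$.

**The final assertion.** Isometric embeddings and interchange of $X$ and $Y$ give a compactly supported law with $m_k<0$ in every remaining case. Mix it with the law of $(Z\mathbf e,Z\mathbf e')$, where $\mathbf e,\mathbf e'$ are unit vectors and $Z$ is uniform on a distant interval. The second law has $m_k=1$, and $m_k$ is a polynomial in the mixing weight. Some proper mixture therefore has $m_k=0$. It is dependent, because each coordinate identifies the component. □

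### Proof of Theorem 2

For distinct real points, $A\ne0$. Indeed, with the points sorted, the contrast $a_{12}+a_{34}-a_{13}-a_{24}$ is unchanged by $\Pi$ and is nonzero on the distance array. The statistic is thus defined almost surely.

By invariance, $\Phi(e_T,e_{T'})=f(|T\cap T'|)$ for some $f$ with $f(2)=1$. Write $N=|T(\mathbf U)\cap T(\mathbf V)|$. By (5) and continuity, it suffices to find a compactly supported density for $(U,V)$ with $Ef(N)<0$.

Under independence, the same limit gives $Ef(N)=0$, where $N$ is now the overlap of two independent uniform pairs. The functions on $\{0,1,2\}$ with mean zero under this law form a plane, spanned by $\gamma_r$ and $r-4/k$. Thus
$$f(r)=b\gamma_r+b'(r-4/k).$$
If $b'=0$, then $b=1$, and the law $P_\varepsilon$ of Step 5 suffices.

Otherwise take the density $1+\delta(2u-1)(2v-1)$ on $(0,1)^2$. As in (6), $E\gamma_N=O(\delta^2)$. With $\chi_l(\mathbf u)=1\{l\in T(\mathbf u)\}-2/k$, we have $N-4/k=\sum_l\chi_l(\mathbf U)\chi_l(\mathbf V)$. Hence
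$$E(N-4/k)=\delta k\sum_l\big[E\{(2U_1-1)\chi_l(\mathbf U)\}\big]^2+O(\delta^2).$$
Here $T$ selects the two largest values, so $P(1\in T\mid U_1)$ is strictly increasing. The term with $l=1$ is therefore positive. A small $\delta$ with $b'\delta<0$ gives $Ef(N)<0$. □

### Proof of Theorem 3

For points in $\mathbb R^d$ that are not all equal, a Gaussian integral in $a$ followed by a gamma integral in $t$ gives
$$\frac1{\mathrm{sd}(\mathbf x)}=C_{k,d}\int_0^\infty\!\!\int_{\mathbb R^d}\prod_{i=1}^ke^{-t\|x_i-a\|^2}\,t^{(d-1)/2}\,da\,dt,\qquad C_{k,d}>0.$$
Write this as $\int\prod_i\omega(x_i)\,Q_d(d\omega)$, where $\omega$ ranges over Gaussian weights.

For two such weights, let $Z_{\omega,\omega'}=E\{\omega(X)\omega'(Y)\}$. Let $P_{\omega,\omega'}$ have density $\omega(x)\omega'(y)/Z_{\omega,\omega'}$ with respect to $P$. This law has all moments. Since the weights are strictly positive, it is a product law if and only if $P$ is.

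We use two published facts, both valid for laws with all moments. The statistic $2\langle A(\mathbf X),A(\mathbf Y)\rangle/\{k(k-3)\}$ is unbiased for the squared distance covariance $\mathcal V^2$ (Székely and Rizzo 2014). Also $\mathcal V^2\ge0$, with equality exactly under independence (Székely et al. 2007).

Since $|\tilde R_k|\le6$, and the numerator vanishes whenever a standard deviation does, Fubini's theorem applies. It gives
$$\tilde m_k(P)=\iint Z_{\omega,\omega'}^k\,\mathcal V^2(P_{\omega,\omega'})\,Q_{d_1}(d\omega)\,Q_{d_2}(d\omega').$$
The integrand is identically zero under independence and everywhere positive otherwise. □

### Proof of Theorem 4

Fix $j$, and let $m(w)$ be the mean of the chosen statistic under $P_{j,w}^{\otimes k}$. Both statistics are bounded by $6$. Put $n'=n-k+1\ge n/2$, and condition on $W_1,\dots,W_n$.

Let $B_i$ be the sum of the total variation distances between consecutive conditional laws in window $i$. By (A1), $\sum_iB_i\le kB$. The law of window $i$ is within total variation distance $kB_i$ of $P_{j,W_{(i)}}^{\otimes k}$. Consequently,
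$$\Big|E(\hat\rho_j\mid W_1,\dots,W_n)-\frac1n\sum_{i=1}^nm(W_i)\Big|\le\frac{12k^2B}{n'}+\frac{12k}n\le\frac{c_1}n.$$

Conditionally, the observations are independent, and changing one alters $\hat\rho_j$ by at most $12k/n'$. By the bounded differences inequality, $\hat\rho_j$ is more than $t/2$ from its conditional mean with probability at most $2\exp(-c_2nt^2)$. Hoeffding's inequality gives the same bound for $n^{-1}\sum_im(W_i)-\rho_j$. A union bound over $j$ completes the proof. □

### Proof of Corollary 1

In part 1, the characterization of $\rho_j=0$ follows by applying part 1 of Theorem 1, or Theorem 3, to each $P_{j,w}$. Theorem 4 with $t=cn^{-\kappa}/2$ shows that $\max_j|\hat\rho_j-\rho_j|<cn^{-\kappa}$ with probability tending to one. On this event, (A2) gives both assertions about $\hat{\mathcal M}$.

For part 2, let $(X_1,Y)$ have the law in part 2 of Theorem 1. Let $W,X_2,\dots,X_p$ be independent uniform variables on $(0,1)$, independent of $(X_1,Y)$. Then (A1) holds with $B=0$, and $\mathcal M_*=\{1\}$. Also $\rho^*_{10}=\rho^2(X_1,Y)>0$, because the pair is dependent. However, $\rho_1$ is a negative constant, while $\rho_j=0$ for $j\ge2$. Apply Theorem 4 with $t=|\rho_1|/3$. □

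## References

Azadkia, M., Chatterjee, S. (2021). A simple measure of conditional dependence. *The Annals of Statistics*, 49(6), 3070–3102.

Bergsma, W., Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli*, 20(2), 1006–1028.

Bergsma, W., Dassios, A. (2026). Bergsma–Dassios sign covariance with ties: a nonnegative decomposition and sharp bounds. arXiv:2609.06529.

Drton, M., Han, F., Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *The Annals of Statistics*, 48(6), 3206–3227.

Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70(5), 849–911.

Grünewald, S., Huang, L. (2026). Bergsma–Dassios sign covariance characterises independence for arbitrary real-valued bivariate laws. arXiv:2608.30331.

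Li, R., Zhong, W., Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association*, 107(499), 1129–1139.

Liu, Y., Wang, Q. (2018). Model-free feature screening for ultrahigh-dimensional data conditional on some variables. *Annals of the Institute of Statistical Mathematics*, 70, 283–301.

Neykov, M., Balakrishnan, S., Wasserman, L. (2021). Minimax optimal conditional independence testing. *The Annals of Statistics*, 49(4), 2151–2177.

Oh, S., Han, S., Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika*, 1, 73–79.

Székely, G. J., Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *The Annals of Statistics*, 42(6), 2382–2412.

Székely, G. J., Rizzo, M. L., Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *The Annals of Statistics*, 35(6), 2769–2794.

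Wang, X., Pan, W., Hu, W., Tian, Y., Zhang, H. (2015). Conditional distance correlation. *Journal of the American Statistical Association*, 110(512), 1726–1734.

Yanagimoto, T. (1970). On measures of association and a related problem. *Annals of the Institute of Statistical Mathematics*, 22(1), 57–63.

Zaremba, W., Gretton, A., Blaschko, M. (2013). B-test: A non-parametric, low variance kernel two-sample test. *Advances in Neural Information Processing Systems*, 26.
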